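\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[top=1in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Threshold Structure of Approximated Quickest Intervention Through Schedule Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the quickest intervention problem, in which an agent gradually raises an intervention level against a diffusion process that mutates at an unknown time. The main theorem of Zhang, Wei, Wang and Ying concerns a first-order approximation of the Bellman equation of this problem. It states that the approximated action-value function is submodular and that the resulting policy has a threshold structure. We prove this theorem by a single exchange. In the approximated problem the belief evolves deterministically and ignores the actions, so the agent only chooses a schedule of levels. Replacing two optimal schedules by their pointwise minimum and maximum then gives submodularity in one line. The proof assumes only that stricter levels make the observations stochastically smaller and that larger observations cost no less. If each level strictly reduces the expected propagation cost and the per-slot mutation probability is below one, we also obtain the thresholds of the approximated problem in closed form.
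\end{abstract}

\section{Introduction}
A virus, a news story or a network user may turn harmful at a moment that nobody observes. Countermeasures are costly and are usually tightened in stages, so a decision maker would like one trigger for each stage, expressed through the probability that the change has already happened. The question behind this paper is \emph{why a higher probability should never call for a weaker intervention.}

Zhang, Wei, Wang and Ying~\cite{ZWWY} modeled this situation as ``quickest intervention'', which extends Shiryaev's Bayesian change detection problem~\cite{Shiryaev} by letting the actions alter the observations. For the \emph{``local intervention''} regime, where neighboring levels have similar effects, they replaced the Bellman equation by a first-order approximation. Their main result~\cite[Theorem~2]{ZWWY} is that the approximated action-value function is submodular and that its policy has a threshold structure. Their proof is the only earlier one we know. It opens with a concavity lemma, runs an induction along value iteration with a case analysis of the minimizing actions, passes to the limit, and applies Topkis' monotonicity theorem~\cite{Topkis78}.

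Propagating a property through the Bellman operator is the usual route to such results; see Smith and McCardle~\cite{SM} and Light~\cite{Light}. Here it can be avoided, because the approximated problem is an optimization over deterministic sequences of levels, and two sequences can be compared directly. The comparison itself is classical. Taking the minimum and maximum of two optimizers is Topkis' argument that partial minimization preserves submodularity~\cite{Topkis78}, \cite[Theorem~2.7.6]{Topkis98}. Dekel, Quah and Sinander~\cite{DQS} apply lattice operations to entire action paths in models with adjustment costs. We borrow this idea, but use none of these results.

This paper makes two contributions.

\textbf{(1) A Proof by Exchange:} We derive the theorem of~\cite{ZWWY} from the fact that, within one time slot, it is cheapest to match the stricter of two levels with the higher of two beliefs. The proof needs no concavity, no induction along value iteration, no case analysis of minimizers and no lattice theorem. Among the structural assumptions of~\cite{ZWWY}, it uses only stochastic dominance and the monotonicity of the propagation cost.

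\textbf{(2) Exact Thresholds:} As a by-product, we compute the thresholds for which \cite[Corollary~2]{ZWWY} gives bounds. This requires that each level strictly reduce the expected propagation cost and that the per-slot mutation probability be below one.

Like the theorem of~\cite{ZWWY}, our results concern the approximated Bellman equation. We make no claim about the policy of the exact partially observed problem.

\section{A Motivating Example}
Consider two hospitals, each with a day-by-day plan of restrictions. On every day, the second is more likely than the first to be facing a new variant. Suppose they pool their plans, so that each day the second hospital takes the stricter of the two planned restrictions and the first takes the milder one. The same restrictions are paid for as before, and the stricter one is now used where it is more likely to help. The total expected cost therefore does not rise. If both old plans tighten gradually, so do both new plans. Our proof is this exchange written in symbols.

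\section{Model}
We recall the part of the model of~\cite{ZWWY} that the theorem needs, and then state the approximated Bellman equation.

\subsection{Notation}
We write $k\wedge l=\min\{k,l\}$ and $k\vee l=\max\{k,l\}$. Sequences are in boldface, and $\wedge,\vee$ act on them entrywise. The $t$-fold composition of a map $\phi$ is $\phi^t$, with $\phi^0$ the identity.

\subsection{Sequential Intervention Model}
In each slot the process continues with probability $\rho\in(0,1)$. If it has not yet mutated, it mutates with probability $\lambda\in[0,1]$. The intervention levels form the set $\mathcal{A}=\{0,1,\dots,A\}$, and an agent at level $a$ must choose its next level from
\[
N(a)=\{a,\ (a+1)\wedge A\}.
\]
An observation $z\in\{1,\dots,Z\}$ has distribution $\alpha$ before the mutation, and distribution $\beta_a$ after it when level $a$ is in force. Level $a$ costs $c_i^a$ per slot, and observation $z$ costs $c_p^z$. As in~\cite{ZWWY}, let
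\[
A_p^a=\sum_{z=1}^Z(\beta_a(z)-\alpha(z))c_p^z,\qquad
D_p^a=A_p^a-A_p^{a-1},\qquad D_i^a=c_i^a-c_i^{a-1}.
\]

\subsection{Dominance Assumption}
\begin{assumption}\label{as:dom}
The cost $c_p^z$ is non-decreasing in $z$, and $\sum_{z\ge j}\beta_a(z)\le\sum_{z\ge j}\beta_{a-1}(z)$ for all $1\le j\le Z$ and $1\le a\le A$.
\end{assumption}
This holds in the model of~\cite{ZWWY}, which imposes the stronger likelihood ratio order. Summation by parts gives the only consequence that we use:
\begin{equation}\label{eq:sign}
D_p^a=\sum_{j=2}^Z\big(c_p^j-c_p^{j-1}\big)\sum_{z\ge j}\big(\beta_a(z)-\beta_{a-1}(z)\big)\le0 .
\end{equation}

\subsection{Approximated Bellman Equation}
Let $\pi\in[0,1]$ be the belief that the mutation has occurred. The approximation replaces the random updated belief by its mean $\phi(\pi)$, and has one-slot cost $r_a(\pi)$, where
\[
\phi(\pi)=\pi+\lambda(1-\pi),\qquad
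r_a(\pi)=c_i^a+\rho\sum_{z=1}^Z\alpha(z)c_p^z+\rho\,\phi(\pi)A_p^a .
\]
The map $\phi:[0,1]\to[0,1]$ is non-decreasing and satisfies $\phi(\pi)\ge\pi$. In this notation, the approximated Bellman equation \cite[Eq.~(29)]{ZWWY} is
\begin{equation}\label{eq:bellman}
\tilde J_a(\pi)=r_a(\pi)+\rho\,\tilde V_a(\phi(\pi)),\qquad
\tilde V_a(\pi)=\min_{b\in N(a)}\tilde J_b(\pi).
\end{equation}
The approximated action-value function $\tilde J$ is its unique bounded solution, which exists because the equation is a $\rho$-contraction in the supremum norm. We omit the superscript $\delta$ of~\cite{ZWWY}, which measures the distance between consecutive $\beta_a$, since we never need it to be small.

\section{Threshold Structure of the Approximated Problem}
In this section, we state the theorem and then evaluate its thresholds.

\subsection{Submodularity and Thresholds}
\begin{definition}\label{def:near}
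The action-value function of the quickest intervention problem is \emph{nearly-submodular} if $\tilde\Delta_a(\pi)=\tilde J_{a+1}(\pi)-\tilde J_a(\pi)$ is non-increasing in $\pi$ for every $0\le a<A$.
\end{definition}
Definition~4 of~\cite{ZWWY} prints ``non-decreasing'' here. This is a misprint: Definition~3 and the proof in that paper both use ``non-increasing''.

For a non-empty set $B\subseteq\mathcal{A}$, let $\tilde\mu_B(\pi)$ be the smallest minimizer of $\tilde J_b(\pi)$ over $b\in B$. In~\cite{ZWWY} the policy is written as a function of $\pi$ alone. It can be read as the overall minimizer $\tilde\mu_{\mathcal{A}}$, or as the minimizer $\tilde\mu_{N(\tilde a)}$ at a given current level $\tilde a$. We cover both readings. A \emph{run} from a belief $\pi_0\in[0,1]$ is the sequence
\[
a_{-1}=0,\qquad \pi_t=\phi^t(\pi_0),\qquad a_t=\tilde\mu_{N(a_{t-1})}(\pi_t)\quad(t\ge0).
\]
Thresholds take values in $[0,1]\cup\{-\infty\}$, where $-\infty$ is always exceeded and $1$ is never exceeded.

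\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:dom}, the bounded solution of Eq.~\eqref{eq:bellman} has the following properties.
\begin{itemize}
\item[(i)] For all levels $a\le b$ and beliefs $x\le y$,
\begin{equation}\label{eq:submod}
\tilde J_a(x)+\tilde J_b(y)\le\tilde J_a(y)+\tilde J_b(x).
\end{equation}
In particular, the action-value function is nearly-submodular.
\item[(ii)] For every non-empty $B\subseteq\mathcal{A}$, the policy $\tilde\mu_B$ is non-decreasing, and there are thresholds $\pi_1^B\le\dots\le\pi_A^B$ such that $\tilde\mu_B(\pi)\ge a$ if and only if $\pi>\pi_a^B$.
\item[(iii)] There is a single list $\tilde\pi_1^*\le\dots\le\tilde\pi_A^*$ such that, in every run, an agent at level $a-1$ moves to level $a$ in slot $t$ if and only if $\pi_t>\tilde\pi_a^*$.
\end{itemize}
\end{theorem}

The appendix contains the proof. Parts (i) and (ii) are the two assertions of \cite[Theorem~2]{ZWWY}. Part (iii) adds that one ordered list serves all the levels visited in a run.

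\subsection{Closed-Form Thresholds}
The next result needs $D_p^a<0$. This holds in~\cite{ZWWY}, where $D_i^a\ge0$ and stricter actions are assumed to be cheaper after the mutation, that is, $D_i^a+D_p^a<0$.

\begin{corollary}\label{cor:exact}
Suppose that Assumption~\ref{as:dom} holds, $\lambda<1$, and $D_p^j<0$ for all $1\le j\le A$. Then, for $1\le a\le A$ and $\pi\in[0,1]$, we have $\tilde\mu_{N(a-1)}(\pi)=a$ if and only if $\pi>\eta_a$, where
\begin{equation}\label{eq:eta}
\eta_a=1-\max_{a\le b\le A}\
\frac{\sum_{j=a}^b\rho^{j-a}\big(D_i^j+\rho D_p^j\big)}
{\sum_{j=a}^b[\rho(1-\lambda)]^{j-a+1}D_p^j}.
\end{equation}
\end{corollary}

The proof is also in the appendix. Keeping only $b=a$ in Eq.~\eqref{eq:eta} gives the upper bound $\bar\pi_a$ on which the low-complexity policy of~\cite{ZWWY} is based. The maximum of discounted ratios over initial segments has the same form as the Gittins index of a deterministic reward sequence~\cite{Gittins}.

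The formula also explains why part (ii) fixes $B$ and part (iii) refers to runs. Take $A=Z=2$, $\rho=\lambda=1/2$, $0<\delta<1/4$, and
\[
(c_p^1,c_p^2)=(0,1),\quad \beta_a(2)=\tfrac12+(2-a)\delta,\quad
\alpha=\beta_2,\quad (c_i^0,c_i^1,c_i^2)=\big(0,\tfrac{\delta}{2},\tfrac{7\delta}{8}\big).
\]
The assumptions of~\cite{ZWWY} hold, $D_p^1=D_p^2=-\delta$, and Eq.~\eqref{eq:eta} gives $\eta_1=4/5$ and $\eta_2=1/2$. At belief $3/5$, an agent at level $0$ stays there, while an agent placed at level $1$ moves up. No run reaches the latter state. Hence the theorem of~\cite{ZWWY} cannot be read as giving one ordered list for all pairs of level and belief, since that statement would be false.

\section{Conclusion}
Under stochastic dominance and monotone propagation costs, the threshold structure of approximated quickest intervention follows from exchanging two optimal schedules. The argument relies on the belief path being independent of the actions. In the exact problem the actions also determine how much the agent learns, so the exchange does not apply there as it stands.

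\begin{thebibliography}{9}
\bibitem{ZWWY} Q.~Zhang, H.~Wei, W.~Wang, and L.~Ying, ``On low-complexity quickest intervention of mutated diffusion processes through local approximation,'' arXiv:2206.04733, 2022.
\bibitem{Shiryaev} A.~N. Shiryaev, ``On optimum methods in quickest detection problems,'' \emph{Theory of Probability and Its Applications}, vol.~8, no.~1, pp.~22--46, 1963.
\bibitem{Topkis78} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, no.~2, pp.~305--321, 1978.
\bibitem{SM} J.~E. Smith and K.~F. McCardle, ``Structural properties of stochastic dynamic programs,'' \emph{Operations Research}, vol.~50, no.~5, pp.~796--809, 2002.
\bibitem{Light} B.~Light, ``Stochastic comparative statics in Markov decision processes,'' arXiv:1904.05481, 2019.
\bibitem{Topkis98} D.~M. Topkis, \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
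\bibitem{DQS} E.~Dekel, J.~K.-H. Quah, and L.~Sinander, ``Comparative statics with adjustment costs and the le Chatelier principle,'' arXiv:2206.00347, 2022.
\bibitem{Gittins} J.~C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~41, no.~2, pp.~148--177, 1979.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} Call a sequence of levels $\boldsymbol u=(u_0,u_1,\dots)$ a \emph{schedule} if $u_t\le u_{t+1}\le u_t+1$ for all $t$. Unrolling the Bellman equation gives
\begin{equation}\label{eq:schedule}
\tilde J_a(\pi)=\min_{\boldsymbol u:\,u_0=a}C(\boldsymbol u,\pi),\qquad
C(\boldsymbol u,\pi)=\sum_{t\ge0}\rho^t\,r_{u_t}(\phi^t(\pi)).
\end{equation}
Indeed, Eq.~\eqref{eq:bellman} says that
$\tilde J_{u_t}(\phi^t(\pi))-\rho\tilde J_{u_{t+1}}(\phi^{t+1}(\pi))\le r_{u_t}(\phi^t(\pi))$,
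with equality when $u_{t+1}$ is a minimizing choice. After multiplication by $\rho^t$, the left sides telescope to $\tilde J_{u_0}(\pi)$, because $\tilde J$ is bounded.

For any levels $k,l$ and beliefs $x\le y$, we have
\begin{equation}\label{eq:slot}
r_{k\wedge l}(x)+r_{k\vee l}(y)\le r_k(y)+r_l(x),
\end{equation}
since the left side minus the right side equals $\rho(\phi(y)-\phi(x))(A_p^{k\vee l}-A_p^k)$, which is non-positive by Eq.~\eqref{eq:sign}.

Now let $a\le b$ and $x\le y$. Choose schedules $\boldsymbol u$ attaining $\tilde J_a(y)$ and $\boldsymbol v$ attaining $\tilde J_b(x)$ in Eq.~\eqref{eq:schedule}. The inequalities defining a schedule are preserved by entrywise minima and maxima. So $\boldsymbol u\wedge\boldsymbol v$ and $\boldsymbol u\vee\boldsymbol v$ are schedules, starting at $a$ and $b$ respectively. Since $\phi^t(x)\le\phi^t(y)$, Eq.~\eqref{eq:slot} applies in every slot, and
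\[
\tilde J_a(x)+\tilde J_b(y)
\le C(\boldsymbol u\wedge\boldsymbol v,x)+C(\boldsymbol u\vee\boldsymbol v,y)
\le C(\boldsymbol u,y)+C(\boldsymbol v,x)
=\tilde J_a(y)+\tilde J_b(x).
\]
Taking $b=a+1$ gives $\tilde\Delta_a(y)\le\tilde\Delta_a(x)$.

\emph{Part (ii).} Let $x\le y$ and $b=\tilde\mu_B(x)$. For each $a\in B$ with $a<b$, Eq.~\eqref{eq:submod} gives
$\tilde J_b(y)-\tilde J_a(y)\le\tilde J_b(x)-\tilde J_a(x)<0$.
Hence $\tilde\mu_B(y)\ge b$.

Each $\tilde J_k$ is continuous, since Eq.~\eqref{eq:schedule} expresses it as a minimum of affine functions with uniformly bounded slopes. The set $\{\pi:\tilde\mu_B(\pi)<a\}$, on which some level below $a$ attains the minimum over $B$, is therefore closed. By monotonicity it is an interval $[0,\pi_a^B]$ or is empty, in which case we put $\pi_a^B=-\infty$. These sets grow with $a$, so the thresholds are ordered.

\emph{Part (iii).} By part (ii), the agent moves from $a-1$ to $a$ exactly when its belief exceeds $h_a=\pi_a^{N(a-1)}$. Put $\tilde\pi_a^*=\max_{1\le j\le a}h_j$, which is non-decreasing in $a$. The belief never decreases in a run, so an agent that has reached level $a-1$ has a belief above each of $h_1,\dots,h_{a-1}$. This belief exceeds $h_a$ if and only if it exceeds $\tilde\pi_a^*$. \qed

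\section{Proof of Corollary~\ref{cor:exact}}
Set $\tilde\Delta_A=0$, and for $1\le a\le A$ define
\[
g_a(\pi)=D_i^a+\rho\,\phi(\pi)D_p^a,\qquad
G_a(\pi)=g_a(\pi)+\rho\min\{0,\tilde\Delta_a(\phi(\pi))\}.
\]
Since $\tilde V_a=\tilde J_a+\min\{0,\tilde\Delta_a\}$ and $\tilde V_{a-1}=\tilde J_a-\max\{0,\tilde\Delta_{a-1}\}$, Eq.~\eqref{eq:bellman} gives
\[
\tilde\Delta_{a-1}(\pi)=G_a(\pi)+\rho\max\{0,\tilde\Delta_{a-1}(\phi(\pi))\}.
\]
By Theorem~\ref{thm:main}, $\tilde\Delta_{a-1}(\phi(\pi))\le\tilde\Delta_{a-1}(\pi)$. If $\tilde\Delta_{a-1}(\pi)\le0$, it follows that $G_a(\pi)=\tilde\Delta_{a-1}(\pi)$. Otherwise $G_a(\pi)\ge(1-\rho)\tilde\Delta_{a-1}(\pi)>0$. In both cases,
\[
\min\{0,\tilde\Delta_{a-1}(\pi)\}=\min\{0,G_a(\pi)\}.
\]
Thus $\tilde\mu_{N(a-1)}(\pi)=a$ if and only if $G_a(\pi)<0$. Moreover, $G_A=g_A$ and $G_a(\pi)=g_a(\pi)+\rho\min\{0,G_{a+1}(\phi(\pi))\}$ for $a<A$. Expanding this finite recursion and using $\phi^k(\pi)=1-(1-\lambda)^k(1-\pi)$, we obtain
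\[
G_a(\pi)=\min_{a\le b\le A}\sum_{j=a}^b\rho^{j-a}g_j(\phi^{j-a}(\pi))
=\min_{a\le b\le A}\big[P_{a,b}-(1-\pi)Q_{a,b}\big],
\]
where $P_{a,b}$ and $Q_{a,b}$ are the numerator and denominator in Eq.~\eqref{eq:eta}. Our hypotheses give $Q_{a,b}<0$. Therefore $G_a(\pi)<0$ if and only if $\pi>1-P_{a,b}/Q_{a,b}$ for some $b$, that is, if and only if $\pi>\eta_a$. \qed

\end{document}
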